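# (Almost) undetectable cluster structure: how far the minimum cut beats chance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Below the detectability threshold, the minimum bisection of a planted network is usually said to have only random overlap with the planted clusters. We show that it beats a random guess, and we calculate by how much. For two clusters and mean degree much larger than $\log N$, its mean square overlap exceeds that of coin flips by the factor $\int_0^1(1-\lambda\chi(t))^{-2}dt$. Here $\lambda<1$ is the separation in units of the threshold, and $\chi$ is the integrated zero-temperature Parisi function. This factor diverges as $(1-\lambda)^{-3/2}$. The minimum cut is the best estimator to second order in $\lambda$, but near the threshold a spectral method beats it by an unbounded factor. The main step is to show that all near-ground states of the Sherrington–Kirkpatrick model have the same explicit distribution over the eigenvectors of the coupling matrix.

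---

A clustering method returns a partition whether or not the data support one. Reichardt and Leone [1] found with the cavity method that the minimum cut of a network ignores a planted partition until the separation of the clusters exceeds a critical value. They regarded the minimum cut as the best available guess, called its overlap below that value random, and ascribed the deviations of simulations from their curve to finite size. The threshold for optimal inference has since been located [2,3], also at growing degree [4]. Below it, every method classifies $N/2+o(N)$ of the $N$ nodes correctly. Coin flips, however, deviate from $N/2$ by only about $\sqrt N$. Is the minimum cut better than they are on this scale, and is it then the best guess?

Earlier work comes close to this question from two sides. The size of the minimum bisection of a random graph of large degree is governed by the Sherrington–Kirkpatrick (SK) model [5], and the macroscopic overlap of maximum likelihood estimators has been calculated with replicas [6]. On the scale $\sqrt N$, and for Gaussian couplings, the overlap of a *posterior sample* is known [7], and the high-temperature two-point function is known to be a resolvent [8]. The minimum cut is a ground state with broken replica symmetry, and these results do not give its overlap. A recent preprint [9] gives a variational formula for ground state energies with orthogonally invariant couplings. We need the derivative of such an energy with respect to the spectrum, and we obtain it without that formula.

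The model is as follows. An even number $N$ of nodes carry independent uniform labels $s_i=\pm1$. Given the labels, the links $G_{ij}\in\{0,1\}$ are independent and present with probability $p(1+\theta s_is_j)$. The mean degree is $d=pN$, and a link lies inside a cluster with probability $p_{in}=(1+\theta)/2$. We assume
$$d/\log N\to\infty,\qquad d\le N/2,\qquad \lambda=\theta\sqrt{d/(1-p)}\in(0,1)\ \text{fixed}.\tag{1}$$
The threshold is $\lambda=1$. We write $\mathbb P$ for this law and $\mathbb P_0$ for the law with $\theta=0$. An estimator is a vector $\hat\sigma\in\{\pm1\}^N$ computed from $G$ and independent random bits. If $A$ is the fraction of nodes that it classifies correctly, its *gain* is
$$V_N(\hat\sigma)=N\,\mathbb E(2A-1)^2=\mathbb E(\hat\sigma\cdot s)^2/N .$$
Coin flips have gain one.

Put $J_{ij}=(G_{ij}-p)/\sqrt{d(1-p)}$ and $J_{ii}=0$. Then $|J_{ij}|\le d^{-1/2}$, and under $\mathbb P_0$ the off-diagonal entries are centered with variance $1/N$. The minimum bisections are the maximizers of
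$$h(\sigma)=\sigma^{T}J\sigma/2N$$
subject to $\sum_i\sigma_i=0$. Replacing $J$ by a GOE matrix $W$ with off-diagonal variance $1/N$ gives the SK model. There $\max h\to P_*\approx0.7632$, and $P_*$ is the minimum of
$$\mathcal P(\gamma)=\Phi(0,0)-\tfrac12\int_0^1t\gamma(t)\,dt,\qquad \Phi_t+\tfrac12(\Phi_{xx}+\gamma\Phi_x^2)=0,\quad \Phi(1,x)=|x|,\tag{2}$$
over nonnegative, nondecreasing, integrable $\gamma$ on $[0,1)$ [10]. The minimizer is unique [11]. We denote it by $\gamma$ and set $\chi(t)=\int_t^1\gamma$. The answer to our question has two parts.

**(A)** *Under (1), every minimum bisection, and more generally every estimator with $h(\hat\sigma)\to P_*$ in probability, satisfies*
$$V_N(\hat\sigma)\longrightarrow V(\lambda)=\int_0^1\frac{dt}{(1-\lambda\chi(t))^2}=1+2P_*\lambda+O(\lambda^2).\tag{3}$$

**(B)** *We have $V(\lambda)\sim\pi(8\gamma'(0))^{-1/2}(1-\lambda)^{-3/2}$ as $\lambda\to1$. The best possible gain $V^*(\lambda)=\limsup_N\sup_{\hat\sigma}V_N(\hat\sigma)$ satisfies $V^*-V=o(\lambda^2)$ as $\lambda\to0$, and $2/\pi\le(1-\lambda)^2V^*\le1$ for all $\lambda\in(0,1)$.*

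Both rest on a description of near-ground states. Let $\mathcal N(\epsilon)=\{\sigma:h(\sigma)\ge P_*-\epsilon\}$, and let $\mu_\sigma(f)=\sigma^Tf(J)\sigma/N$ be the spectral measure of $\sigma$. Non-polynomial functions on $[-2,2]$ are always continued by constants outside this interval. The polynomials $U_0=1$, $U_1=x$, $U_{k+1}=xU_k-U_{k-1}$ are orthonormal for the semicircle law $\nu_0$, and
$$r_\lambda(x)=\frac1{1-\lambda x+\lambda^2}=\sum_{k\ge0}\lambda^kU_k(x).$$
Define
$$\mu(dx)=\nu_0(dx)\int_0^1\frac{1-\chi(t)^2}{(1-\chi(t)x+\chi(t)^2)^2}\,dt,\qquad\text{so that}\qquad \mu(U_k)=(k+1)\int_0^1\chi^k.\tag{4}$$

**(C)** *For continuous $f$ and any $\epsilon_N\to0$, we have $\sup_{\sigma\in\mathcal N(\epsilon_N)}|\mu_\sigma(f)-\mu(f)|\to0$ in probability. This holds for $W$, and for $J$ under both $\mathbb P_0$ and $\mathbb P$.*

After recording three facts about $\chi$, we express the gain of an arbitrary estimator through $\mu_{\hat\sigma}$. We then prove (C) for $W$ by matching lower and upper bounds, carry it over to networks, and deduce (A) and (B).

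The three facts are
$$\chi(0)=1,\qquad \int_0^1\chi=\int_0^1t\gamma=P_*,\qquad\gamma'(0)>0.\tag{5}$$
They show in particular that $\mu$ is a probability measure. We use the control formula [10,11]
$$\Phi(t,x)=\max_{|u|\le1}\mathbb E\Big[\Big|x+\int_t^1\gamma u+B_1-B_t\Big|-\frac12\int_t^1\gamma u^2\Big],\tag{6}$$
where $B$ is Brownian motion and $u$ is adapted. From $(0,0)$ the optimal control is $u_t=\Phi_x(t,X_t)$, with $dX=\gamma u\,dt+dB$. Along $X$,
$$du=\Phi_{xx}dB,\qquad d\Phi_{xx}=-\gamma\Phi_{xx}^2dt+\Phi_{xxx}dB.$$
H.-B. Chen, building on work of Lopatto, proved that $\gamma$ is smooth and strictly increasing with $\gamma(0)=0$, that $\mathbb Eu_t^2=t$, and that $\Phi_{xxx}\le0$ for $x\ge0$ [12].

Hence $u_1=\pm1$ and $\mathbb E\Phi_{xx}^2=1$, so $\mathbb E\Phi_{xx}=1-\int_0^t\gamma=\chi(t)+c$ with a constant $c\ge0$. Since $\mathbb E|u_1-u_t|=\mathbb E(1-u_1u_t)=1-t$, Hölder's inequality gives
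$$c(1-t)\le\mathbb E(u_1-u_t)(B_1-B_t)=O((1-t)^{5/4}).$$
Thus $c=0$ and $\chi(0)=1$. Next, $\mathbb E|X_1|=\mathbb Eu_1X_1=\int t\gamma+\int\chi$, and (2) and (6) give $P_*=\int\chi$.

Differentiating $\mathbb E\Phi_{xx}^2=1$ gives $\mathbb E\Phi_{xxx}^2=2\gamma\,\mathbb E\Phi_{xx}^3$, whence $\gamma'(0)=\Phi_{xxxx}(0,0)^2/2$. On $x\ge0$ the function $v=\Phi_{xxx}$ is nonpositive, vanishes at $x=0$, is not identically zero, and solves $v_t+\frac12v_{xx}+\gamma\Phi_xv_x+3\gamma\Phi_{xx}v=0$. Hopf's lemma gives $v_x(0,0)<0$, which completes (5).

Let us now calculate the gain of an arbitrary estimator. With $\Sigma=\mathbb E[ss^T\mid G]$ we have $V_N(\hat\sigma)=\mathbb E\hat\sigma^T\Sigma\hat\sigma/N$. We claim that
$$\mathbb E\|\Sigma-r_\lambda(J)\|\to0,\qquad\text{and hence}\qquad V_N(\hat\sigma)=\mathbb E\mu_{\hat\sigma}(r_\lambda)+o(1)\tag{7}$$
uniformly in $\hat\sigma$. This is the network analogue of [8], and the proof uses the loop expansion of [13].

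Put $t_{ij}=\lambda J_{ij}$. For a subgraph $F$ of the complete graph, let $t_F=\prod_{e\in F}t_e$, and let $\partial F$ be its set of nodes of odd degree. The likelihood ratio of $G$ is
$$Z=2^{-N}\sum_s\prod_{i<j}(1+t_{ij}s_is_j)=\sum_{\partial F=\emptyset}t_F .$$
Under $\mathbb P_0$ the $t_F$ are orthogonal, with $\mathbb E_0t_F^2=z^{|F|}$ and $z=\lambda^2/N$. Therefore
$$\mathbb E_0Z^2=\sum_{\partial F=\emptyset}z^{|F|}\le2^{-N}\sum_se^{z(\sum_is_i)^2/2}\le(1-Nz)^{-1/2}.\tag{8}$$
Every event of $G$ thus has $\mathbb P\le C\sqrt{\mathbb P_0}$.

Let $\mathcal B$ be the Bethe Hessian [14] of the weights $t_{ij}$:
$$\mathcal B_{ii}=1+\sum_k\frac{t_{ik}^2}{1-t_{ik}^2},\qquad\mathcal B_{ik}=-\frac{t_{ik}}{1-t_{ik}^2}.$$
Then $(\mathcal Bs)_i=s_i-\sum_kt_{ik}s_k/(1+t_{ik}s_is_k)$. Multiplying by $s_j\prod_{k<l}(1+t_{kl}s_ks_l)$ and averaging over $s$ gives an exact expansion of $D=Z(\mathcal B\Sigma-I)$:
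$$D_{ij}=\sum_{\partial F=\{i\}\triangle\{j\}}(\mathbf 1_{i\ne j}-\deg_Fi)\,t_F.\tag{9}$$
A graph with nonzero coefficient $-2b$ is an edge-disjoint union of a path from $i$ to $j$ (empty if $i=j$), $b\ge1$ cycles through $i$, and a graph with even degrees. With weight $z$ per edge, the paths from $i$ have total weight at most $(1-\lambda^2)^{-1}$. The cycles through $i$ have total weight at most $N^{-1}(1-\lambda^2)^{-1}$. Together with (8), this bounds $\mathbb E_0\sum_{ij}D_{ij}^2$ by a constant $C(\lambda)$. Applied at some $\lambda'\in(\lambda,1)$, the same bound shows that graphs with more than $L$ edges contribute at most $C(\lambda')(\lambda/\lambda')^{2L}$.

For the part $D_L$ with at most $L$ edges, expand $\mathbb E_0\mathrm{Tr}(D_LD_L^T)^2$ over quadruples of graphs. A term vanishes unless every edge is used $m\ge2$ times, and such an edge contributes at most $N^{-1}d^{-(m-2)/2}$. Each component of the union of the four graphs contains a cycle, so the union has at least as many edges as nodes. Unions with more edges than nodes contribute $O_L(1/N)$ in total. In the other unions, the component containing the four matrix indices has only one cycle. All four graphs must use it, which gives $O_L(d^{-3})$. Letting $N$ and then $L$ grow, we find $\mathbb E_0\|D\|\to0$.

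By Bernstein's inequality, the bound $\mathbb E_0\|J\|\le2+o(1)$ of [15], and Talagrand's concentration inequality, the following hold outside an event of $\mathbb P_0$-probability $O(N^{-10})$:
$$\|J\|\le2+o(1),\qquad\max_i\Big|\sum_jJ_{ij}^2-1\Big|=o(1),\qquad\max_i\sum_j|J_{ij}|\le3\sqrt d.\tag{10}$$
When they hold, $\|\mathcal B-(1+\lambda^2-\lambda J)\|=o(1)$, so $\|\mathcal B^{-1}-r_\lambda(J)\|=o(1)$. Since $Z(\Sigma-\mathcal B^{-1})=\mathcal B^{-1}D$, and always $\|\Sigma\|\le N$, claim (7) follows.

We turn to (C) for Gaussian couplings. For a random matrix $M$ of size $N$, write $\mathcal E_N(M)=\mathbb E\max_\sigma\sigma^TM\sigma/2N$. The first step is the lower bound
$$\liminf_N\mathcal E_N(W+af(W))\ge P_*+\tfrac a2\mu(f)\qquad(a\in\mathbb R,\ f\text{ continuous}).\tag{11}$$
As trial states we take Gibbs samples, at inverse temperature $\beta$, of $\frac12\sigma^TW\sigma+\beta^{-1}H'(\sigma)$. Here $H'$ is an independent centered Gaussian process with covariance $N\sum_{j\ge3}4^{-j}R^j$, and $R$ is the overlap. This mixture is generic. The law of the overlaps $R_{\ell m}$ of its replicas therefore converges to that of the Ruelle cascade of its Parisi measure $\zeta$ [16, Sec. 3.7]. Put $\gamma_\beta(t)=\beta\zeta([0,t])$ and $\chi_\beta(t)=\int_t^1\gamma_\beta$. We show that
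$$\lim_N\mathbb E\langle\mu_\sigma(U_k)\rangle=(k+1)\int_0^1\chi_\beta^k.\tag{12}$$

Let $Q^k_\ell=\sigma^\ell\cdot U_k(W)\sigma^1/N$, let $\varphi$ be a polynomial in the overlaps of $n\ge\ell$ replicas, and put $c_1=\dots=c_n=1$, $c_{n+1}=-n$. Integrate by parts in the first factor $W$ of $WU_k(W)$. The derivative of $U_k(W)$ produces $U_{k-1}(W)$ up to $o(1)$, because
$$\frac{U_k(x)-U_k(y)}{x-y}=\sum_{i+j=k-1}U_i(x)U_j(y),\qquad \frac1N\mathrm{Tr}\,U_i(W)\to\delta_{i0}.$$
The recursion for $U_{k+1}$ cancels this term. The derivative of the Gibbs weights remains:
$$\mathbb E\langle\varphi\,Q_\ell^{k+1}\rangle=\beta\sum_{m\le n+1}c_m\,\mathbb E\langle\varphi\,R_{\ell m}Q^k_m\rangle+o(1).$$
Iterating down to $Q^0_m=R_{m1}$ gives $\mathbb E\langle\mu_\sigma(U_k)\rangle=\beta^k\mathbb E\langle\Pi_k\rangle+o(1)$, where $\Pi_k$ is a fixed polynomial in the overlaps.

By continuity in $\zeta$, it suffices to evaluate $\mathbb E\langle\Pi_k\rangle$ on a finite cascade with self-overlap one. Let $g$ be a Gaussian field on the cascade with covariance $R$, and tilt the weights by $e^{\beta\kappa g^2/2}$ with $\kappa\le0$. We use two standard properties of cascades [16, Chs. 2 and 4]. The tilt leaves the law of the overlaps unchanged, and $\beta^{-1}\mathbb E\log\langle e^{\beta\kappa g^2/2}\rangle$ is the value at $(0,0)$ of the solution of the equation in (2), with coefficient $\gamma_\beta$ and terminal value $\kappa x^2/2$. That solution is $\frac12b(t)x^2+\frac12\int_t^1b$, where $b=\kappa/(1-\kappa\chi_\beta)$. Differentiating in $\kappa$ gives
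$$\mathbb E\langle g^2\rangle_\kappa=\int_0^1(1-\kappa\chi_\beta)^{-2}.$$
On the other hand, integration by parts gives
$$\mathbb E\langle\varphi\,g^\ell g^1\rangle_\kappa=\mathbb E\langle\varphi\,R_{\ell1}\rangle_\kappa+\beta\kappa\sum_{m\le n+1}c_m\,\mathbb E\langle\varphi\,R_{\ell m}g^mg^1\rangle_\kappa .$$
This generates the same polynomials, so $\mathbb E\langle g^2\rangle_\kappa=\sum_{k\le L}(\beta\kappa)^k\mathbb E\langle\Pi_k\rangle+O(|\kappa|^{L+1})$. Comparing coefficients proves (12).

Now let $\beta\to\infty$. The limiting free energy, in energy units, and the limiting mean of $h$ are both $P_*+O(1/\beta)$. The second fact and (12) give $\int t\gamma_\beta\to P_*$, so $\int\gamma_\beta$ is bounded. By the Parisi formula [16], the free energy is (2) at $\gamma_\beta$ with two changes: the terminal value is $\beta^{-1}\log2\cosh\beta x$, and $dt$ is multiplied by a factor $1+O(\beta^{-2})$. Since $\gamma_\beta\le\beta$, formula (6) shows that these changes amount to $O(1/\beta)$. Hence $\mathcal P(\gamma_\beta)\to P_*$.

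Formula (6) also gives $0\le\Phi(T,x)-|x|-\frac12\int_T^1\gamma_\beta\le\sqrt{1-T}$ for the solution with coefficient $\gamma_\beta$. The values on $[T,1)$ therefore affect $\mathcal P$ by only $O(\sqrt{1-T})$, and on $[0,T]$ the dependence is Lipschitz in $L^1$. Every subsequential Helly limit of $\gamma_\beta$ is thus a minimizer, and so equals $\gamma$. As $\int t\gamma_\beta\to\int t\gamma$ by (5), Scheffé's lemma gives convergence in $L^1$. Hence $\chi_\beta\to\chi$ uniformly, and (12) tends to $\mu(U_k)$. Polynomial approximation yields (11).

For the matching upper bound we use a family of deformations of the semicircle, of the kind found in [17]. For $0\le\kappa\le1/2$ and small $a$ *of either sign*, we claim that there is a probability law $\nu_{a,\kappa}$ with $R$-transform $z+a\kappa/(1-\kappa z)$. It is the image of $\nu_0$ under a continuous increasing map
$$T_{a,\kappa}(x)=x+af_\kappa(x)+O(a^2),\qquad f_\kappa=\sum_{k\ge0}\frac{\kappa^{k+1}}{k+1}U_k,\tag{13}$$
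with an error uniform in $x\in[-2,2]$ and in $\kappa$.

To see this, let $\mathcal K(z)=z+1/z+a\kappa/(1-\kappa z)$. For $z=\varrho e^{i\phi}$,
$$\mathrm{Im}\,\mathcal K=\varrho\sin\phi\,\big(1-\varrho^{-2}+a\kappa^2|1-\kappa z|^{-2}\big).$$
By the implicit function theorem, the bracket vanishes on a curve $\varrho=\varrho_a(c)$, where $c=\cos\phi$ and $\varrho_0=1$. On this curve $\mathcal K=x_a(c)$ is real and increasing, since $x_0(c)=2c$. Both functions are analytic in $(a,\kappa,c)$. By the argument principle, $\mathcal K$ maps the inside of the curve bijectively onto the complement of $x_a([-1,1])$ in the Riemann sphere. By Cauchy's formula, its inverse $S_a$ is the Stieltjes transform of a probability density, equal to $\pi^{-1}\varrho_a(c)\sqrt{1-c^2}$ at $x_a(c)$.

In the variable $c$ this law is $w_a(c)\sqrt{1-c^2}\,dc$, with $w_a$ positive and analytic. Its quantiles move with velocity
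$$-\frac{1}{w_a(c)\sqrt{1-c^2}}\int_{-1}^c\partial_aw_a(u)\sqrt{1-u^2}\,du .$$
This is analytic up to both endpoints, because the total mass is constant. So $T_{a,\kappa}$ is uniformly smooth in $a$. Let $f$ be its derivative at $a=0$. Differentiating $\mathcal K(S_a(x))=x$ in $a$ and integrating from $x=\infty$ gives
$$\int\frac{f(y)\,\nu_0(dy)}{x-y}=-\log(1-\kappa S_0(x)).$$
Since $(x-y)^{-1}=\sum_kS_0(x)^{k+1}U_k(y)$, we get $f=f_\kappa$.

Write $e_N(a,\kappa)=\mathcal E_N(T_{a,\kappa}(W))$. Let $W'$ be another GOE matrix, and let $Y$ be an $m\times N$ Gaussian matrix with entries of variance $1/N$, all independent, with $m/N\to\alpha$. Independent GOE and deterministic matrices are strongly asymptotically free [18], and $Y$ is a block of a GOE matrix. Thus adding $\sqrt\rho\,W'$ or $\kappa Y^TY$ to $T_{a,\kappa}(W)$ adds $\rho z$ or $\alpha\kappa/(1-\kappa z)$ to the limiting $R$-transform, and creates no outliers. All limiting supports below are intervals, so the ordered eigenvalues converge uniformly to the quantiles. Two such orthogonally invariant matrices with the same limit can therefore be coupled within $o(1)$ in norm.

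The upper bound comes from comparing a large system deformed in one direction with a small system deformed in the other. The comparison is modeled on the bound of Aizenman, Sims and Starr [19]. Fix $\kappa\in(0,1/4]$ and a small $\delta>0$, and put $n=\lfloor\delta^2N\rfloor$ and $m=\lfloor\delta n\rfloor$. We prove
$$\big[e_N(-\delta^3,\kappa)-P_*\big]+\delta^2\big[e_n(\delta,\kappa)-P_*\big]\le C\delta^4+o(1).\tag{14}$$
Terms that vanish as $N\to\infty$ are omitted in the derivation.

In the small system, whose matrices $W_n$ and $Y_n$ have variance $1/n$, write $\frac\kappa2|Y_n\tau|^2=\max_x[x\cdot Y_n\tau-|x|^2/2\kappa]$. Let $\mathcal S_y$ be the set of $w=(\tau,x)\in\{\pm1\}^n\times\mathbb R^m$ with $|x|^2=yn$, and let
$$\psi(y)=\frac1n\,\mathbb E\max_{\mathcal S_y}\big[\tfrac12\tau^TW_n\tau+x\cdot Y_n\tau\big].$$
Gaussian concentration on a net of bounded values of $y$ gives $e_n(\delta,\kappa)=\max_y[\psi(y)-y/2\kappa]$. Fix a maximizing $y$. Then $e_n(\delta,2\kappa)\ge e_n(\delta,\kappa)+y/4\kappa$. Both energies are $P_*+O(\delta)$ by (13), so $y=O(\delta)$. We may assume that $y$ converges. Put $\rho=(1+y)n/N$.

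Let $\Gamma$ be an $(n+m)\times N$ Gaussian matrix with variance $1/N$, and let $W''$ be a GOE matrix of size $n+m$ with variance $1/n$. On $\{\pm1\}^N\times\mathcal S_y$ consider
$$\Xi_1=w\cdot\Gamma\sigma,\qquad \Xi_2=\frac{\sqrt\rho}2\,\sigma^TW'\sigma+\frac{w^TW''w}{2\sqrt{1+y}} .$$
If $R$ and $R'$ are the normalized overlaps in $\sigma$ and $w$, the covariances are $N\rho RR'$ and $N\rho(R^2+R'^2)/2$. The first is at most the second, with equality on the diagonal. For an independent $M=T_{-\delta^3,\kappa}(W)$, Slepian's inequality gives
$$\frac1N\mathbb E\max\big[\tfrac12\sigma^TM\sigma+\Xi_2\big]\le\frac1N\mathbb E\max\big[\tfrac12\sigma^TM\sigma+\Xi_1\big].\tag{15}$$

On the right, let $Y$ consist of the last $m$ rows of $\Gamma$, and bound $x\cdot Y\sigma$ by $\frac\kappa2|Y\sigma|^2+yn/2\kappa$. The two deformations cancel in $M+\kappa Y^TY$, which can therefore be replaced by a GOE matrix. Adding independent couplings among the $\tau_i$ only increases the expected maximum, and it produces an SK model on $N+n$ spins. The right side of (15) is thus at most
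$$P_*(1+\delta^2)^{3/2}+\delta^2y/2\kappa .$$
On the left, dropping the couplings among the $x_i$ only decreases the expected maximum. The left side is thus at least
$$\sqrt{1+\rho}\;e_N\Big(-\delta^3,\frac\kappa{\sqrt{1+\rho}}\Big)+\frac{\delta^2\psi(y)}{\sqrt{1+y}} .$$
By (13) and $y=O(\delta)$, this equals
$$e_N(-\delta^3,\kappa)+\frac{\delta^2(1+y)}2P_*+\delta^2\Big[e_n(\delta,\kappa)+\frac y{2\kappa}-\frac y2P_*\Big]+O(\delta^4).$$
The terms in $y$ cancel, and (14) follows.

Set $\Delta_N(a)=\mathcal E_N(W+af_\kappa(W))-P_*-\frac a2\mu(f_\kappa)$. By (13) and (14),
$$\Delta_N(-\delta^3)+\delta^2\Delta_n(\delta)\le C\delta^4+o(1).$$
Both terms are asymptotically nonnegative by (11). Hence $\limsup_N\Delta_N(a)\le C|a|^{4/3}$ for small $a$ of both signs. The underlying maximum is Lipschitz in $W$ for the Frobenius norm, so it concentrates. Uniformly on $\mathcal N(\epsilon_N)$ we obtain
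$$\tfrac a2\big[\mu_\sigma(f_\kappa)-\mu(f_\kappa)\big]\le C|a|^{4/3}+o_P(1).$$
Letting $a\to0$ from both sides gives $\mu_\sigma(f_\kappa)\to\mu(f_\kappa)$. The integrals of the $f_\kappa$ determine a measure on $[-2,2]$, so (C) holds for $W$.

Let us now pass to networks. By (8) it suffices to work under $\mathbb P_0$. We need three observations.

The first is Lindeberg's principle [20]. Consider
$$\Psi(J)=\max_a\min_b\Big[c^{ab}+\frac1N\sum_{i<j}c_{ij}^{ab}J_{ij}\Big],\tag{16}$$
with $e^{O(N)}$ indices and bounded $c^{ab}_{ij}$. Smoothing both extrema at inverse temperature $\beta N$ costs $O(1/\beta)$ and makes the third derivative in each entry $O(\beta^2/N)$. Exchanging the entries one by one for Gaussians then costs $O(\beta^2d^{-1/2})$. By the Efron–Stein inequality, the variance of $\Psi$ is $O(1/N)$. So $\Psi(J)$ and $\Psi(W)$ lie within $o_P(1)$ of the same number. The diagonal of $W$ is negligible in all our applications.

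In particular, $\max h\to P_*$ for $J$, with or without the balance constraint. Indeed, the SK ground state is uniformly distributed by sign symmetry, so $o(N)$ flips balance it.

The second is that $\log|\mathcal N(\epsilon_N)|=o_P(N)$ in both ensembles. Let $h'$ be the energy of an independent GOE matrix. For each $t>0$ we have $\max(h+th')\to P_*\sqrt{1+t^2}$. The conditional mean of $\max_{\mathcal N(\epsilon_N)}h'$ is therefore at most $tP_*/2+o_P(1)$, and hence $o_P(1)$. By Sudakov's minoration, any subset of $\mathcal N(\epsilon_N)$ with pairwise $|R|\le1-\delta$ has $e^{o_P(N)}$ elements. Hamming balls of radius $\delta N$ around a maximal such subset and its negative cover $\mathcal N(\epsilon_N)$. Now let $\delta\to0$.

The third is a delocalization property. In both ensembles, for every $k$ and all $\epsilon_N,\eta_N\to0$,
$$\sup_{\sigma\in\mathcal N(\epsilon_N)}\ \sup_{|S|\le\eta_NN}|(J^k\sigma)_S|=o_P(\sqrt N),\tag{17}$$
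where $u_S$ denotes restriction to the nodes in $S$. Note that (17) makes the error of clipping $J^k\sigma$ to $[-K_N,K_N]$ equal to $o_P(\sqrt N)$ whenever $K_N\to\infty$. By a diagonal argument, for a large fixed $K$ this error is at most $\delta\sqrt N$ with probability at least $1-\delta$.

We prove (17) by induction; the case $k=0$ is trivial. Assume it up to $k$. Let $J^S$ be $J$ with the rows and columns in $S$ set to zero. When $\|J\|\le3$, we have $|(J-J^S)u|\le6|u_S|+|(Ju)_S|$. Telescoping gives $|J^k\sigma-(J^S)^k\sigma|=o_P(\sqrt N)$ uniformly. Let $x$ be $(J^S)^k\sigma$, clipped to $[-K,K]$ and set to zero on $S$. Then $|J^k\sigma-x|\le(\delta+o_P(1))\sqrt N$ with probability at least $1-\delta$, and it remains to bound $(Jx)_S$.

Let $\mathcal N_S$ be the set $\mathcal N(\epsilon_N+3\sqrt{\eta_N})$ of the matrix $J^S$. When $\|J\|\le3$,
$$\mathcal N(\epsilon_N)\subset\mathcal N_S\subset\mathcal N(\epsilon_N+6\sqrt{\eta_N}).$$
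So with high probability all the $\mathcal N_S$ obey one deterministic size bound $e^{o(N)}$. Given $J^S$, the set $\mathcal N_S$ and the vectors $x$ are fixed, and the variables $\xi_i=(Jx)_i$, $i\in S$, are independent.

For networks, (10) lets us replace $\xi_i$ by zero when $|\xi_i|>3K\sqrt d$. Bernstein's inequality then gives $\mathbb P_0(|\xi_i|>t)\le2e^{-t^2/4K^2}$. For $W$ this bound holds directly. Hence $\sum_{i\in S}\xi_i^2>\delta^2N$ has conditional probability at most $3^{|S|}e^{-\delta^2N/8K^2}$. A union bound over the $e^{o(N)}$ sets $S$ and over $\sigma\in\mathcal N_S$ completes the induction, since $\delta$ is arbitrary.

To combine the observations, fix $\kappa\in(0,1/2]$ and write
$$\mu_\sigma(r_\kappa)=\frac1N\max_x\big[2x\cdot\sigma-x^T(1+\kappa^2-\kappa J)x\big]+o_P(1).$$
Let $\Lambda(\sigma)$ be the same maximum over $x\in(K^{-1}\mathbb Z\cap[-K,K])^N$. Then $0\le\Lambda\le4+o_P(1)$. The unrestricted maximizer $(1+\kappa^2-\kappa J)^{-1}\sigma$ satisfies (17), by polynomial approximation. Given $\delta$, we can therefore choose $\epsilon$ and $K$ so that, for large $N$ and with probability at least $1-\delta$,
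$$|\Lambda(\sigma)-\mu_\sigma(r_\kappa)|\le\delta\quad\text{on }\mathcal N(\epsilon)\tag{18}$$
in both ensembles. For $W$, statement (C) lets us also require $|\Lambda-\mu(r_\kappa)|\le2\delta$ there. With $t=\epsilon/5$ this gives, for $W$,
$$\max_\sigma\big[h(\sigma)\pm t(\Lambda(\sigma)-\mu(r_\kappa))\big]\le P_*+2t\delta+o_P(1).$$
For either sign the left side has the form (16), so the bound holds for $J$ as well. Thus $|\Lambda-\mu(r_\kappa)|\le2\delta+o_P(1)$ on the set $\mathcal N(\epsilon_N)$ of the network. By (18), $\mu_\sigma(r_\kappa)\to\mu(r_\kappa)$ uniformly on this set. The integrals of the $r_\kappa$ determine the measure, and (C) is proved.

Statement (A) now follows. Minimum bisections have $h\to P_*$, so (7), (C) and bounded convergence give $V_N\to\mu(r_\lambda)=\sum_k(k+1)\lambda^k\int\chi^k$. This is (3).

For (B), the facts (5) give $\chi(t)=1-\frac12\gamma'(0)t^2+o(t^2)$, with $\chi$ strictly decreasing. Substituting $t=u\sqrt{1-\lambda}$ in (3) gives
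$$(1-\lambda)^{3/2}V(\lambda)\to\int_0^\infty\frac{du}{(1+\gamma'(0)u^2/2)^2}=\frac\pi{\sqrt{8\gamma'(0)}}.$$
By (7), $V^*=\limsup_N\mathbb E\max_\sigma\mu_\sigma(r_\lambda)\le(1-\lambda)^{-2}$. For small $\lambda$,
$$\mu_\sigma(r_\lambda)=1+2\lambda h(\sigma)+\lambda^2\mu_\sigma(U_2)+O(\lambda^3)+o_P(1).$$
A maximizer therefore lies in $\mathcal N(C\lambda)$. By (C) and (8), its $\mu_\sigma(U_2)$ tends to $\mu(U_2)$ in probability as $N\to\infty$ and then $\lambda\to0$. Since $h\le P_*+o_P(1)$, we get $V\le V^*\le V+o(\lambda^2)$.

For the lower bound on $V^*$, take a polynomial $q$ with $\int q^2d\nu_0=1$, and set $\hat\sigma=\mathrm{sign}(q(J)g)$ with a standard Gaussian vector $g$. If $\mathcal C$ is the correlation matrix of $q(J)g$, then, as in [21],
$$\mathbb E[\hat\sigma\hat\sigma^T\mid G]=\tfrac2\pi(\arcsin\mathcal C_{ij})_{ij}\succeq\tfrac2\pi\mathcal C.$$
Wigner's moment calculation gives $N^{-1}\sum_i|(q(J)^2)_{ii}-1|\to0$ in probability. Normalizing the rows of $q(J)$ thus changes it by $o_P(\sqrt N)$ in Frobenius norm, and $\liminf V_N\ge\frac2\pi\int q^2r_\lambda\,d\nu_0$. Concentrating $q^2\nu_0$ near $x=2$ completes (B).

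Formula (3) is proved only under (1), and we do not claim it at bounded degree. Its first-order term does have a counterpart there. The loop expansion gives, for $i\neq j$,
$$Z(\Sigma_{ij}-t_{ij})=(1-t_{ij}^2)\sum_{\partial F=\{i,j\},\ ij\notin F}t_F .$$
Each such $F$ is a path of length at least two together with a graph of even degrees, and $\mathbb E_0|t_e|=2\theta d/N$. For fixed $d$ and $\theta d\le1/4$, the counting used in (8) and (9) gives $\mathbb E\sum_{j\ne i}|\Sigma_{ij}-t_{ij}|=O(\theta^2d^2)$. A bisection that leaves an expected fraction $\hat p$ of the links uncut therefore has
$$V_N=1+d\,(2p_{in}-1)(2\hat p-1)+O(\theta^2d^2)+o(1).$$
So at every finite mean degree, the minimum cut is the best bisection to first order in the separation.

In summary, the minimum cut retains information about the planted clusters throughout the undetectable phase. This information appears in the accuracy at order $N^{-1/2}$, and at large degree the Parisi function determines its mean square exactly. The minimum cut is the best guess when the clusters are barely separated. Near the threshold its gain grows with exponent $3/2$, while a spectral guess attains the optimal exponent $2$. The limiting distribution of the overlap, the exact gain at bounded degree, and the four-cluster benchmark of [1] are not settled here.

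---

[1] J. Reichardt and M. Leone, Phys. Rev. Lett. **101**, 078701 (2008); arXiv:0711.1452.

[2] A. Decelle, F. Krzakala, C. Moore and L. Zdeborová, Phys. Rev. E **84**, 066106 (2011).

[3] E. Mossel, J. Neeman and A. Sly, arXiv:1202.1499 and arXiv:1311.4115; L. Massoulié, Proc. STOC (2014).

[4] Y. Deshpande, E. Abbe and A. Montanari, Inf. Inference **6**, 125 (2017).

[5] A. Dembo, A. Montanari and S. Sen, Ann. Probab. **45**, 1190 (2017).

[6] A. Javanmard, A. Montanari and F. Ricci-Tersenghi, Proc. Natl. Acad. Sci. USA **113**, E2218 (2016).

[7] A. El Alaoui, F. Krzakala and M. I. Jordan, Ann. Statist. **48**, 863 (2020).

[8] C. Brennecke, A. Schertzer, C. Xu and H.-T. Yau, Probab. Math. Phys. **5**, 131 (2024).

[9] OpenAI, *All-temperature pressure for orthogonally invariant Ising spin glasses*, preprint, github.com/openai/math (2026).

[10] A. Auffinger and W.-K. Chen, Ann. Probab. **45**, 4617 (2017).

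[11] W.-K. Chen, M. Handschy and G. Lerman, arXiv:1609.04368, Theorems 4 and 5, Proposition 2 and Lemma 3.

[12] H.-B. Chen, arXiv:2607.18032, Theorem 1.3, Proposition 3.2 and Lemma 3.4; P. Lopatto, arXiv:2607.11756.

[13] M. Aizenman, J. L. Lebowitz and D. Ruelle, Commun. Math. Phys. **112**, 3 (1987).

[14] A. Saade, F. Krzakala and L. Zdeborová, Adv. Neural Inf. Process. Syst. **27** (2014).

[15] F. Benaych-Georges, C. Bordenave and A. Knowles, Ann. Inst. H. Poincaré Probab. Statist. **56**, 2141 (2020).

[16] D. Panchenko, *The Sherrington–Kirkpatrick Model* (Springer, 2013).

[17] H. Bercovici and D. Voiculescu, Probab. Theory Relat. Fields **103**, 215 (1995).

[18] Z. Fan, Y. Sun and Z. Wang, arXiv:1903.09592, Section 4.2.

[19] M. Aizenman, R. Sims and S. L. Starr, Phys. Rev. B **68**, 214403 (2003).

[20] S. Chatterjee, Ann. Probab. **34**, 2061 (2006).

[21] Yu. Nesterov, Optim. Methods Softw. **9**, 141 (1998).
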